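# Sharp Learning Rates for Nonconvex SGD from the Decay of Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract**—Lei and Tang showed that stochastic gradient descent (SGD), run on $n$ examples with a smooth nonconvex loss in dimension $d$, reduces the average squared population gradient to $\widetilde O(\sqrt{d/n})$. We improve this high-probability rate to
$$\widetilde O\Big(\min_{k\ge0}\Big\{\frac{k+1}{n}+\frac{\min\{r_k^{1/2},r_k^{1/4}\}}{\sqrt n}\Big\}\Big),$$
where $r_k\le (d-k)_+$ measures the trace of the loss Hessian outside the best $k$ directions. The new rate needs only a nonnegative smooth loss, with no assumption on the size or variance of stochastic gradients. If $r_k\le(k+1)^{1-\alpha}$, it is $\widetilde O(n^{-\alpha/(1+\alpha)})$ in every dimension. Lower bounds for SGD match it up to logarithmic factors for every decay profile that gives a rate at most $n^{-1/2}$. They also show that the exponent $1/4$ is sharp.

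**Index Terms**—Stochastic Gradient Descent, Nonconvex Learning, Effective Dimension, Lower Bounds

## 1 Introduction

SGD is commonly run for many passes over a fixed sample. For a nonconvex loss it can only be expected to find approximate stationary points, and a learner wants these to be stationary for the population risk. Longer training reduces the empirical gradient, but it also lets the iterates adapt to the sample. A learning rate has to account for both effects.

Lei and Tang [1, Theorem 5] balanced the two effects and obtained the rate $\sqrt{d/n}\log^3(1/\delta)$ with probability $1-\delta$. They assumed smoothness and two bounds on the stochastic gradients along the trajectory. For losses of linear predictors they removed the factor $\sqrt d$ [1, Theorem 6]. Later work extended the rate $\sqrt{d/n}$ to heavy-tailed noise [2], [3] and to momentum [4], with faster rates under gradient dominance. A stability argument gives a dimension-free bound in expectation, corresponding to $n^{-1/3}$ on the squared scale [5]. None of these results goes below $n^{-1/2}$ for general nonconvex objectives.

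We show that the learning rate is governed by how fast curvature decays across directions, and we strengthen the main theorem of [1] in three ways. First, the dimension is replaced by tail traces of the Hessian. This gives every exponent between $n^{-1/2}$ and $n^{-1}$ in unrestricted dimension, without convexity or gradient dominance. Second, both assumptions on stochastic gradients are removed for suitably chosen step sizes. Third, we prove matching lower bounds that hold for every deterministic schedule with steps at most $1/(2L)$.

Section 2 fixes the setting, and Section 3 gives the deviation bound that we use. Section 4 states the upper and lower bounds. Section 5 relates them to earlier work, and Section 6 concludes. The proofs are in the Supplemental Material.

## 2 Problem Formulation

Let $S=\{z_1,\dots,z_n\}$ be drawn independently from a distribution $\rho$ on $\mathcal Z$. Let $f:\mathbb R^d\times\mathcal Z\to\mathbb R_+$ be a measurable loss with $\sup_z f(0;z)\le b$, where $b>0$. The population and empirical risks are $F(w)=\mathbb E_z f(w;z)$ and $F_S(w)=\frac1n\sum_i f(w;z_i)$. SGD starts at $w_1=0$ and iterates
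$$w_{t+1}=w_t-\eta_t\nabla f(w_t;z_{j_t}),\tag{1}$$
with deterministic step sizes and independent indices $j_t$ uniform on $\{1,\dots,n\}$. We use the performance measure $\mathcal G_T$ of [1]:
$$\tau=\sum_{t=1}^T\eta_t,\qquad v=\sum_{t=1}^T\eta_t^2,\qquad \mathcal G_T=\frac1\tau\sum_{t=1}^T\eta_t\|\nabla F(w_t)\|^2 .$$

The norm is Euclidean, and $B_R=\{w:\|w\|\le R\}$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants, $O$ and $\asymp$ may also hide fixed problem and step-size parameters, and $\widetilde O$ hides logarithms. For $\delta\in(0,1)$ we write $\ell=\log(e/\delta)$.

### 2.1 Assumptions

**Assumption 1.** For every $z$, the gradient of $f(\cdot;z)$ is $L$-Lipschitz on $\mathbb R^d$.

Every nonnegative $L$-smooth function $g$ satisfies
$$\|\nabla g(w)\|^2\le 2Lg(w),\qquad g(w')\le 2g(w)+L\|w'-w\|^2.\tag{2}$$
The first inequality is standard. The second follows from it, the descent lemma and Young's inequality.

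The remaining two assumptions of [1] are needed only when we treat the exact step sizes of that paper.

**Assumption 2.** $\sqrt{\eta_t}\,\|\nabla f(w_t;z)\|\le G$ for all $t$ and $z$.

**Assumption 3.** $\mathbb E_{j_t}\|\nabla f(w_t;z_{j_t})-\nabla F_S(w_t)\|^2\le\sigma^2$ for all $t$.

### 2.2 Structure of loss functions

Under Assumption 1 the Hessian exists almost everywhere.

**Definition 1.** For an orthogonal projection $Q$ on $\mathbb R^d$, let
$$\lambda_Q(z)=L^{-1}\operatorname*{ess\,sup}_{w\in\mathbb R^d}\big|\operatorname{tr}\big(Q\nabla^2f(w;z)\big)\big| .$$
The $k$-th *tail trace* is $r_k=\min\{\mathbb E_z\lambda_Q(z):\dim\ker Q\le k\}$.

The minimum exists by continuity and compactness. The sequence $r_k$ is nonincreasing and always satisfies $r_k\le(d-k)_+$, so the definition imposes no restriction. In the following models it is bounded independently of the input dimension.

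1. *Linear predictors.* Let $f(w;z)=\phi(\langle w,x\rangle,y)$, where $\phi(\cdot,y)$ is $L_\phi$-smooth and $\|x\|\le\kappa$. With $L=L_\phi\kappa^2$ we have $\lambda_Q\le\|Qx\|^2/\kappa^2$. Hence $r_k\le\sum_{j>k}\mu_j\le1$, where $\mu_1\ge\mu_2\ge\cdots$ are the eigenvalues of $\mathbb E[xx^\top]/\kappa^2$.

2. *Log-linear models with hidden states.* For finitely many labels and states, and features with $\|\Phi\|\le\kappa$, let
$$f(w;z)=\log\sum_{y',h}e^{\langle w,\Phi(x,y',h)\rangle}-\log\sum_he^{\langle w,\Phi(x,y,h)\rangle}.$$
The Hessian is a difference of two covariance matrices, each of trace at most $\kappa^2$. It may be indefinite and of full rank, yet $L=\kappa^2$ gives $r_0\le1$.

3. *Two-layer networks.* Let $f(w;z)=\phi\big(M^{-1/2}\sum_{l\le M}\pm\varsigma(\langle w^{(l)},x\rangle),y\big)$ with fixed signs and $\|x\|\le1$. If the first two derivatives of $\phi(\cdot,y)$ and $\varsigma$ are bounded by $1$, then $L=2$ gives $r_0\le\sqrt M$.

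For an integer $k\ge0$ we write
$$K=k\log(3+3n/k)+\log(3n/\delta),\qquad \bar r_k=r_k\log^2(3n),$$
where the first term of $K$ is zero if $k=0$.

## 3 Uniform Convergence of Gradients

Our tool for the statistical error is a localized deviation bound.

**Theorem 1.** *Let Assumption 1 hold, and fix $k\ge0$ and $R\ge\sqrt{b/L}$. With probability at least $1-\delta$, every $w\in B_R$ satisfies*
$$\|\nabla F(w)-\nabla F_S(w)\|^2\lesssim\frac{LF_S(w)K}{n}+L^2R^2\Big(\frac{K^2}{n^2}+\frac{\bar r_k}{n}\Big).$$

**Remark 1.** The corresponding bound in [1, Corollary 2] has order $L^2R^2(d+\ell)/n$. In Theorem 1, the term $K/n$ is multiplied by the training loss, which stays bounded along SGD. The growing radius multiplies only $K^2/n^2$ and the tail trace. This separation is what permits rates below $n^{-1/2}$.

## 4 Learning Rates

### 4.1 General nonconvex objective functions

The following is our main upper bound.

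**Theorem 2.** *Let Assumption 1 hold, and let $1/(2L)\ge\eta_1\ge\dots\ge\eta_T>0$. Consider either of two settings, where $c_*\in(0,1]$ is a universal constant.*

*(a) $L\tau\ge1$ and $L\eta_1+L^2v\le c_*/\ell$. Put $A=b$.*

*(b) $L\tau\ge\ell$ and Assumptions 2 and 3 hold. Put $A=b+L\sigma^2v+(G^2+\sigma^2/L)\ell$.*

*Let $m=\min\{T,n\}$. For each $k\ge0$, with probability at least $1-\delta$,*
$$\mathcal G_T\lesssim A\Big(\frac1\tau+L^2\tau\,\frac{K^2+m\min\{\bar r_k,m\}}{n^2}\Big).\tag{3}$$

Setting (a) gives a rate under smoothness alone.

**Corollary 3.** *Let Assumption 1 hold. Suppose that $\varepsilon\le1$ satisfies, for some $k$,*
$$\varepsilon\ge\frac Kn+\min\Big\{\Big(\frac{\bar r_k}{n}\Big)^{1/2},\Big(\frac{\ell\,\bar r_k}{n^2}\Big)^{1/4},\Big(\frac\ell n\Big)^{1/3}\Big\}.\tag{4}$$
*Take $T=\lceil2\ell/(c_*\varepsilon^2)\rceil$ and $\eta_t=1/(L\varepsilon T)$. Then $\mathcal G_T\lesssim Lb\,\varepsilon$ with probability at least $1-\delta$.*

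**Remark 2.** Suppose $r_k\le(k+1)^{1-\alpha}$ with $\alpha\ge1$. Choosing $k+1=\lceil n^{1/(1+\alpha)}\rceil$ gives, in every dimension,
$$\mathcal G_T=O\big(n^{-\alpha/(1+\alpha)}\log(3n)+\ell/n\big).$$
Up to constants, this covers linear predictors with $\mu_j=O(j^{-\alpha})$ and $\alpha>1$. For them it improves the rate $n^{-1/2}$ of [1, Theorem 6] by a power of $n$. Exponential decay gives $\widetilde O(1/n)$.

**Remark 3.** Choosing $k=0$ gives $\widetilde O((1+r_0)^{1/4}n^{-1/2})$. This is $\widetilde O(n^{-1/2})$ for the hidden-state models of Section 2.2 and $\widetilde O(M^{1/8}n^{-1/2})$ for the networks. With no information on curvature, the choices $k=d$ and $k=0$ give $\widetilde O(\min\{d/n,n^{-1/3}\})$. The second term is the rate of [5], now with high probability and without a gradient bound.

Setting (b) gives an improvement for the step sizes of [1] themselves.

**Corollary 4.** *Let Assumptions 1–3 hold, and let $\eta_t=\eta_1t^{-\theta}$ with $\theta\in(0,1)$ and $\eta_1\le1/(2L)$. Suppose that $K/n+(\bar r_k/n)^{1/2}\le\varepsilon\le1/\ell$ for some $k$. For a suitable $T\asymp\varepsilon^{-1/(1-\theta)}$, with probability at least $1-\delta$,*
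$$\mathcal G_T=\begin{cases}O(\varepsilon^{\theta/(1-\theta)}+\varepsilon\ell),&\theta<1/2,\\ O(\varepsilon\log(eT/\delta)),&\theta=1/2,\\ O(\varepsilon\ell),&\theta>1/2.\end{cases}$$

**Remark 4.** Whenever the bound of [1, Theorem 5] is nontrivial, $k=d$ and $\varepsilon\asymp\sqrt{d/n}$ are admissible. That theorem then follows with a lower power of $\log(1/\delta)$. The smallest admissible $\varepsilon$ is typically far smaller, and it calls for stopping later.

### 4.2 Lower bounds

By rescaling, it is enough to consider $L=b=1$.

**Theorem 5.** *Let $n$ exceed a universal constant. Fix any $T$ and any $\eta_1,\dots,\eta_T\in(0,1/2]$. Let $(\Lambda_k)_{k\ge0}$ and $\varepsilon$ be given in one of two ways.*

*(a) $(\Lambda_k)$ is any nonnegative sequence with $\Lambda_0\ge1$, and*
$$\varepsilon=\min\Big\{n^{-1/2},\ \min_k\Big(\frac{k+1}n+\sqrt{\frac{\Lambda_k}n}\Big)\Big\}.$$

*(b) $\Lambda_k=r$ for all $k$, where $1\le r\le n^{2/5}$, and $\varepsilon=r^{1/4}n^{-1/2}$.*

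*Then there is a finite-dimensional problem satisfying Assumptions 1–3 with $L=b=1$ and $G=\sigma=2$, such that $r_k\le\Lambda_k$ for all $k$, $\mathcal G_T\le1$ surely, and*
$$\mathbb E\,\mathcal G_T\gtrsim\varepsilon/\log n .$$

**Remark 5.** Since $\mathcal G_T\le1$ and $\varepsilon\ge1/n$, any bound valid with probability $1-n^{-2}$ must be $\gtrsim\varepsilon/\log n$. At this confidence level, Corollary 3 is therefore sharp within a factor $O(\log^2n)$ whenever the inner minimum in (a) is at most $n^{-1/2}$. This includes every exponent in Remark 2. By (b), the fourth-root dependence is sharp as well. Restoring Assumptions 2 and 3 improves neither rate.

**Remark 6.** Theorem 5 concerns the algorithm (1) and the measure $\mathcal G_T$. The hard problem depends on the schedule and need not be a linear-predictor loss. Other algorithms can be faster: variance reduction attains $n^{-2/3}$ under bounded variance [22]. For rates above $n^{-1/2}$, we prove sharpness only in case (b).

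### 4.3 Sketch of the proof

As in [1], we control the empirical gradients and the radius of the trajectory. We also need the training loss.

**Lemma 6.** *In either setting of Theorem 2, with probability at least $1-\delta/2$,*
$$\max_{t\le T}F_S(w_t)+\sum_{t\le T}\eta_t\|\nabla F_S(w_t)\|^2\lesssim A,\qquad\max_{t\le T}\|w_t\|^2\lesssim A\tau .$$

In setting (a), these bounds at time $t$ imply the inequalities of Assumptions 2 and 3 at that time, by (2). An induction then removes both assumptions.

For Theorem 1, we cover $k$ directions by a net and smooth the loss in the other directions at dyadic scales. At variance $s$, the gradient increment has second moment of order $sr_k$, while locating $w$ costs relative entropy of order $R^2/s$. Their product does not depend on $s$. When $T<n$, we apply Theorem 1 only to the examples that SGD has used, which produces the fourth root.

For Theorem 5, weak negative curvature amplifies sampling fluctuations until they are stored as bits in the iterate. The stored bits then bias the empirical gradient in one further coordinate.

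## 5 Discussions

**Computational errors.** The descent argument goes back to [6], and its martingale form and the radius estimate follow [1]. Inequality (2) was used in [7] to avoid bounded gradients in expectation. Induction along a high-probability event is a known device; see [8]. Lemma 6 combines these ideas.

**Uniform convergence of gradients.** This approach was developed in [9], [10] and localized around a minimizer in [11]. With sub-Gaussian gradients on a fixed ball, [9] already gives squared deviations $\widetilde O(d/n)$, which corresponds to our endpoint $k=d$. Bounds that scale with the training loss appear for function values in [12]. Gaussian PAC-Bayes arguments relate Hessians to the generalization of function values in [13], [14], and PAC-Bayes bounds were combined with chaining in [15]. Theorem 1 draws on these techniques.

**Capacity-dependent rates.** The expression $\min_k\{k/n+(\sum_{j>k}\mu_j/n)^{1/2}\}$ is the classical fixed-point bound for kernel classes [16]. Spectral decay also determines the excess risk of multi-pass SGD for least squares [17], [18]. Our results show that the same expression determines worst-case stationarity for nonconvex SGD, with Hessian traces in place of covariance eigenvalues.

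**Lower bounds.** Optimization lower bounds for SGD are given in [19], and our two one-dimensional examples are of that familiar kind. Using codes to force overfitting is due to [20]. Storing the sample in the iterates is used for nonsmooth convex losses in [21] and the works cited there. Our construction has to store information smoothly, within a prescribed curvature budget, for an arbitrary schedule.

## 6 Conclusions

We have bounded the population gradients of nonconvex SGD by tail traces of the Hessian, assuming only a nonnegative smooth loss. Up to logarithms, the bound is exact for all profiles with $\Lambda_0\ge1$ and rate at most $n^{-1/2}$, and for trace bounds between $1$ and $n^{2/5}$. Sharpness for the remaining profiles is open. Definition 1 takes a supremum over all parameters, and it would be useful to know when curvature near the trajectory suffices.

# Supplemental Material

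Replace $f(w;z)$ by $f(\sqrt{b/L}\,w;z)/b$ and $\eta_t$ by $L\eta_t$. This preserves $r_k$, divides squared gradients and $\sigma^2$ by $Lb$, and divides $G^2$ by $b$. We may therefore **assume $L=b=1$ throughout**. By (2),
$$f(w;z)\le6R^2\quad\text{and}\quad\|\nabla f(w;z)\|\le4R\qquad\text{for }R\ge1,\ w\in B_{2R}.\tag{5}$$
We write $P$ for expectation under $\rho$ and $P_n$ for the average over $S$.

## I Concentration Inequalities

**Lemma I.1.** *Let $X_u(z)$ be jointly measurable with values in a Euclidean space, with $P\|X_u\|^2<\infty$ for each $u$. Fix a distribution $\pi$ on the indices $u$, and let $D_\nu=\mathrm{KL}(\nu\|\pi)+\log(\sqrt2/\delta)$. With probability at least $1-\delta$, for all distributions $\nu$,*
$$\big\|\mathbb E_{u\sim\nu}(P-P_n)X_u\big\|^2\le\frac{8D_\nu}{n}\,\mathbb E_{u\sim\nu}(P+P_n)\|X_u\|^2.\tag{I.1}$$
*If $X_u$ takes values in $[0,M]$, then on the same event*
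$$\mathbb E_\nu PX_u\le3\,\mathbb E_\nu P_nX_u+8MD_\nu/n.\tag{I.2}$$

*Proof.* Let $y_i$ be vectors with $\sum_i\|y_i\|^2\le1$, let $\epsilon_i$ be independent random signs, and let $g$ be a standard Gaussian vector. Then
$$\mathbb E_\epsilon e^{\|\sum\epsilon_iy_i\|^2/4}=\mathbb E_g\mathbb E_\epsilon e^{\langle g,\sum\epsilon_iy_i\rangle/\sqrt2}\le\mathbb E_ge^{\sum\langle g,y_i\rangle^2/4}=\det\Big(I-\tfrac12\sum_i y_iy_i^\top\Big)^{-1/2}\le\sqrt2 .$$
With the convention $0/0=0$, put
$$W_u=\frac{n\|(P-P_n)X_u\|^2}{8(P+P_n)\|X_u\|^2}.$$
Let $X_i=X_u(z_i)$, and let $X_i'$ be independent copies. The map $(x,s)\mapsto\exp(\|x\|^2/(8s))$ is jointly convex, so Jensen's inequality gives
$$\mathbb Ee^{W_u}\le\mathbb E\exp\frac{\|\sum_i(X_i-X_i')\|^2}{8\sum_i(\|X_i\|^2+\|X_i'\|^2)}\le\sqrt2 .$$
For the last step, insert random signs by symmetry and use the first display.

By Markov's inequality, $\mathbb E_\pi e^{W_u}\le\sqrt2/\delta$ with probability at least $1-\delta$. On this event, the Donsker–Varadhan inequality gives $\mathbb E_\nu W_u\le D_\nu$ for every $\nu$. Cauchy–Schwarz yields (I.1).

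For (I.2), let $x=\mathbb E_\nu PX_u$ and $\hat x=\mathbb E_\nu P_nX_u$. By (I.1),
$$x-\hat x\le\sqrt{8MD_\nu(x+\hat x)/n}\le(x+\hat x)/2+4MD_\nu/n.\qquad\square$$

**Lemma I.2.** *Let $X_1,\dots,X_T$ be adapted, and let $\mathbb E_s$ denote expectation given the history before step $s$. Each conclusion below holds with probability at least $1-\delta$, simultaneously for all $t\le T$.*

*(a) If $0\le X_s\le M$, then $\sum_{s\le t}X_s\le2\sum_{s\le t}\mathbb E_sX_s+M\log(1/\delta)$.*

*(b) If $X_s\le M$ and $\mathbb E_sX_s=0$, then $\sum_{s\le t}X_s\le M^{-1}\sum_{s\le t}\mathbb E_sX_s^2+M\log(1/\delta)$.*

*(c) If the $X_s$ are vectors with $\mathbb E_sX_s=0$, $\|X_s\|\le M$ and $\sum_s\mathbb E_s\|X_s\|^2\le V$, then $\|\sum_{s\le t}X_s\|\le\sqrt{2V\log(2/\delta)}+M\log(2/\delta)$.*

Parts (a) and (b) follow from Ville's inequality for nonnegative supermartingales, using $e^x\le1+2x$ on $[0,1]$ and $e^x\le1+x+x^2$ for $x\le1$. Part (c) is the Bernstein form of [23, Theorem 3.4].

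## II Proofs on Uniform Convergence

Fix $Q$ attaining $r=r_k$, and write $\lambda=\lambda_Q$. For a standard Gaussian vector $g$, define
$$f_s(w;z)=\mathbb E_gf(w+\sqrt s\,Qg;z),\qquad h_s=f-f_s .$$

**Lemma II.1.** *For all $w$, $z$ and $s>0$, we have $|h_s(w;z)|\le s\lambda(z)/2$ and $\|\nabla h_s(w;z)\|^2\le4s\lambda(z)$.*

*Proof.* If $f$ is twice continuously differentiable, then
$$\partial_sf_s(w)=\tfrac12\mathbb E\operatorname{tr}\big(Q\nabla^2f(w+\sqrt sQg)\big),$$
which gives the first bound. In general, convolve $f$ with symmetric mollifiers on $\mathbb R^d$. This preserves the trace bound, and the convolutions converge uniformly to $f$ by smoothness.

The function $h_s+s\lambda/2$ is $2$-smooth and takes values in $[0,s\lambda]$. Applying (2) to it gives the second bound. □

*Proof of Theorem 1.* If $K\ge n$, the claim follows from (5), so assume $K<n$. Let $J=\lceil\log_2n\rceil$. We use $J+4$ concentration bounds, each with failure probability $\delta'=\delta/(J+4)$. Note that $\log(\sqrt2/\delta')\lesssim K$.

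*Step 1: removing examples of large trace.* Let $\mathcal Z_0=\{z:\lambda(z)\le rn/K\}$. Markov's inequality gives $P(\mathcal Z_0^c)\le K/n$, and this also holds if $r=0$. By Lemma I.2(a),
$$P_n(\mathcal Z_0^c)\lesssim K/n,\qquad P_n(\lambda\mathbb 1_{\mathcal Z_0})\lesssim r.$$
Replacing $f$ by $f\mathbb 1_{\mathcal Z_0}$ does not increase $F_S$. By (5), it changes $\nabla F-\nabla F_S$ on $B_R$ by a vector of norm $\lesssim RK/n$. We may thus assume $(P+P_n)\lambda\lesssim r$.

*Step 2: the first $k$ directions.* Let $\mathcal N\subset\ker Q\cap B_R$ be an $(Rk/n)$-net of that set, of size at most $(3n/k)^k\le e^K$. If $k=0$, take $\mathcal N=\{0\}$. Given $w\in B_R$, choose $w^\circ\in\mathcal N$ so that $w'=w^\circ+Qw\in B_{2R}$ satisfies $\|w'-w\|\le RK/n$. The deviations at $w$ and $w'$ differ by at most $2RK/n$. Moreover, $F_S(w')\le2F_S(w)+R^2K^2/n^2$ by (2). It suffices to prove the bound at $w'$.

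*Step 3: the remaining directions.* For $0\le j\le J$, let $s_j=2^{-j}R^2/K$ and $\nu_j=N(w',s_jQ)$. Let $\pi_j$ be the uniform mixture of $N(x,s_jQ)$ over $x\in\mathcal N$. It does not depend on $w$, and
$$\mathrm{KL}(\nu_j\|\pi_j)\le\log|\mathcal N|+R^2/(2s_j)\lesssim2^jK.$$
For $j\ge1$ we have $\mathbb E_{\nu_j}h_{s_j}(u)=f_{s_j}(w')-f_{s_{j-1}}(w')$. Telescoping and differentiating give
$$\nabla f(w')=\nabla h_{s_J}(w')+\sum_{j=1}^J\mathbb E_{\nu_j}\nabla h_{s_j}(u)+\mathbb E_{\nu_0}\nabla f(u).$$
We apply $P-P_n$ to each term.

- By Lemma II.1, the first term has squared norm $\lesssim s_Jr\le R^2r/n$.
- By (I.1) and Lemma II.1, the $j$-th summand has squared norm $\lesssim(2^jK/n)s_jr=R^2r/n$.
- For the last term, $\mathbb E_{\nu_0}\|\nabla f(u)\|^2\le2f_{s_0}(w')\le2f(w')+s_0\lambda$, and we use (I.1) again.

The triangle inequality now yields
$$\|\nabla F(w')-\nabla F_S(w')\|^2\lesssim\frac{R^2\bar r_k}n+\frac Kn\big(F(w')+F_S(w')\big).\tag{II.1}$$

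*Step 4: replacing $F$ by $F_S$.* Let $M=6R^2$. Fix $z$, and put $Y=f(u;z)$ with $u\sim\nu_0$. Let $\mu=\mathbb EY$ and $\mu'=\min\{\mu,M\}$. The Gaussian Poincaré inequality and (2) give $\operatorname{Var}Y\le2s_0\mu$.

If $\mu>0$, apply $\min\{x,M\}\ge x-x^2/(4M)$ to $x=(\mu'/\mu)Y\le Y$. Since $2s_0\le M$,
$$\mathbb E\min\{Y,M\}\ge\mu'-\frac{\mu'^2+2s_0\mu'}{4M}\ge\frac{\mu'}2\ge\frac12\Big(f(w';z)-\frac{s_0\lambda(z)}2\Big).$$
The last step uses (5) and Lemma II.1. The resulting inequality also holds if $\mu=0$. In the other direction, $\mathbb E\min\{Y,M\}\le f(w';z)+s_0\lambda(z)/2$.

Applying (I.2) to $X_u=\min\{f(u;\cdot),M\}$ with prior $\pi_0$ therefore gives
$$F(w')\lesssim F_S(w')+R^2r/K+R^2K/n.$$
Substituting this into (II.1) completes the proof. □

## III Proofs on Learning Rates

### III.1 Proof of Lemma 6

Fix $S$. Write $\bar g_t=\nabla F_S(w_t)$, $\xi_t=\nabla f(w_t;z_{j_t})-\bar g_t$ and $\tau_t=\sum_{s\le t}\eta_s$. For given numbers $G$ and $\sigma$, call step $t$ *regular* if
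$$\eta_t\max_i\|\nabla f(w_t;z_i)\|^2\le G^2\quad\text{and}\quad\mathbb E_t\|\xi_t\|^2\le\sigma^2.$$
Let $I_t$ indicate that steps $1,\dots,t$ are all regular, with $I_0=1$. It is determined before $j_t$ is drawn.

Smoothness and $\eta_t\le1/2$ give
$$F_S(w_{t+1})\le F_S(w_t)-\tfrac12\eta_t\|\bar g_t\|^2-\eta_t\langle\xi_t,\bar g_t\rangle+\eta_t^2\|\xi_t\|^2 .$$
We apply Lemma I.2 three times, each with failure probability $\delta/6$.

- Part (b) applies to $-I_t\eta_t\langle\xi_t,\bar g_t\rangle$ with $M=2G^2+4\eta_1\sigma^2$. Its conditional variance is at most $\eta_1\sigma^2\eta_t\|\bar g_t\|^2$.
- Part (a) applies to $I_t\eta_t^2\|\xi_t\|^2$ with $M=2G^2$.
- Part (c) applies to $I_t\eta_t\xi_t$ with $M=2G\sqrt{\eta_1}$ and $V=\sigma^2v$.

Hence, for a universal $C_1$ and with probability at least $1-\delta/2$, every $0\le t\le T$ with $I_t=1$ satisfies
$$F_S(w_{t+1})+\tfrac14\sum_{s\le t}\eta_s\|\bar g_s\|^2\le1+2\sigma^2v+C_1(G^2+\eta_1\sigma^2)\ell,\tag{III.1}$$
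$$\Big\|\sum_{s\le t}\eta_s\xi_s\Big\|^2\le C_1(\sigma^2v\ell+\eta_1G^2\ell^2).\tag{III.2}$$
In addition, (1) and Cauchy–Schwarz give
$$\|w_{t+1}\|^2\le2\tau_t\sum_{s\le t}\eta_s\|\bar g_s\|^2+2\Big\|\sum_{s\le t}\eta_s\xi_s\Big\|^2.\tag{III.3}$$

In setting (b), every step is regular. The right side of (III.1) is $\lesssim A$, and that of (III.2) is $\lesssim A\ell\le A\tau$. The lemma follows.

In setting (a), choose $\sigma^2=4$ and $G^2=32(\eta_1+v)$. For a small enough universal $c_*$, the right sides of (III.1) and (III.2) are at most $2$ and $1$, respectively. Suppose $I_{t-1}=1$. Then $F_S(w_t)\le2$ and $\|w_t\|^2\le16\tau_{t-1}+2$. By (2), $\mathbb E_t\|\xi_t\|^2\le2F_S(w_t)\le4$. Since the steps are nonincreasing, $\eta_t\tau_{t-1}\le v$, and so
$$\eta_t\|\nabla f(w_t;z)\|^2\le\eta_t(4+2\|w_t\|^2)\le8\eta_1+32v\le G^2.$$
Thus $I_t=1$. By induction all steps are regular, and the lemma follows because $\tau\ge1$. □

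### III.2 Proof of Theorem 2

Let $R^2=CA\tau\ge1$ be the radius bound of Lemma 6. We claim that, with probability at least $1-\delta/2$, every $t\le T$ with $w_t\in B_R$ satisfies
$$\|\nabla F(w_t)-\nabla F_S(w_t)\|^2\lesssim\frac{F_S(w_t)K}n+R^2\,\frac{K^2+m\min\{\bar r_k,m\}}{n^2}.\tag{III.4}$$
For $T\ge n$, this follows from Theorem 1 and (5).

For $T<n$, condition on the indices. They split $S$ into the used examples $S_1$ and the unused examples $S_2$. These are independent i.i.d. samples of sizes $n_1\le m$ and $n_2\ge1$. Put $\Delta_i=\nabla F(w_t)-\nabla F_{S_i}(w_t)$.

Apply Theorem 1 to $S_1$ with failure probability $\delta/4$. Since $K$ and $\bar r_k$ are nondecreasing in the sample size, this and (5) give
$$n_1^2\|\Delta_1\|^2\lesssim n_1F_{S_1}(w_t)K+R^2\big(K^2+m\min\{\bar r_k,m\}\big).$$

Now condition on $S_1$ as well, which fixes the iterates. For each $w_t\in B_R$, apply Lemma I.1 to $S_2$, with $\pi=\nu$ the point mass at $w_t$. Use it once for $\nabla f$ and once for $f$, each time with failure probability $\delta/(8n)$. By (2) and (5),
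$$n_2^2\|\Delta_2\|^2\lesssim n_2K\big(F(w_t)+F_{S_2}(w_t)\big)\lesssim n_2F_{S_2}(w_t)K+R^2K^2 .$$
Since $nF_S=n_1F_{S_1}+n_2F_{S_2}$, the claim follows.

Finally, combine (III.4) with Lemma 6 and the inequality $\|\nabla F\|^2\le2\|\nabla F_S\|^2+2\|\nabla F-\nabla F_S\|^2$. This gives (3) with an extra term $AK/n$, which is absorbed because $K/n\le1/\tau+\tau K^2/n^2$. □

### III.3 Proofs of Corollaries 3 and 4

In Corollary 3, we have $\tau=1/\varepsilon\ge1$, and both $\eta_1$ and $v$ are at most $c_*/(2\ell)$. Setting (a) therefore applies. Since $m\lesssim\min\{n,\ell/\varepsilon^2\}$, condition (4) gives
$$\frac{m\min\{\bar r_k,m\}}{n^2}\lesssim\min\Big\{\frac{\bar r_k}n,\frac{\ell\bar r_k}{n^2\varepsilon^2},\frac{\ell^2}{n^2\varepsilon^4}\Big\}\le\varepsilon^2 .$$
Also $K/n\le\varepsilon$, so (3) yields $\mathcal G_T\lesssim\varepsilon$.

In Corollary 4, take the smallest $T$ with $\tau\ge1/\varepsilon$. Setting (b) gives $\mathcal G_T=O(\varepsilon(\ell+v))$. In the three cases, $v$ is $O(T^{1-2\theta})$, $O(\log(eT))$ and $O(1)$, respectively. □

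## IV Proofs of Lower Bounds

Let $c_0\in(0,1/2]$ be a universal constant fixed below, and put $\Gamma=(4800/c_0)\log n$. When $\tau\ge\Gamma$, split $\{1,\dots,T\}$ into five consecutive *phases*, each with total step size at least $\tau/6$. This is possible because $\eta_t\le1/2$. Let $v_1$ be the sum of $\eta_t^2$ over phase 1.

### IV.1 A problem on which SGD overfits

**Lemma IV.1.** *Let $n$ exceed a universal constant. Let $D$ and $B$ be positive integers and $N$ a real number such that*
$$D\le\sqrt n,\qquad DB\le N\le n,\qquad a:=D\Gamma/\tau\le1,\qquad\Gamma^2v_1/\tau^2\le1/N.$$
*Then there is a problem in dimension $1+9BD$ with $L=b=1$, $\|\nabla f\|\le1$, $r_0\le B$ and $r_1\le aB$, for which $\mathbb E\,\mathcal G_T\gtrsim DBN/n^2$.*

*Proof. Step 1: the loss.* We use the following scalar functions.

- Let $u$ be odd, with $u(s)=(\min\{s,6-s\})_+$ for $s\ge0$. Put $U(s)=\int_{|s|}^\infty u$, so that $U'=-u$.
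- Let $\psi(s)=\int_{-\infty}^s(1-|t-3|)_+\,dt$. It equals $0$ for $s\le2$ and $1$ for $s\ge4$.
- Let $H(0)=0$, and let $H'(s)$ be $s$ clipped to $[-2,2]$.

Choose unit vectors $c_\omega\in\mathbb R^{8B}$, indexed by $\omega\in\{\pm1\}^B$, at mutual distance at least $1$. They can be chosen greedily from the normalized sign vectors: by Hoeffding's inequality, each choice excludes at most a fraction $e^{-B}$ of them.

An example is $z=(\zeta,J)$. The *block* $J$ is uniform on $\{1,\dots,D\}$. Independently, $\zeta$ is $g/n$ clipped coordinatewise to $[-1,1]$, where $g\sim N(0,I_B)$. Write the parameter as
$$w=\big(y,\ (p_j/\sqrt{aB},\ q_j/\sqrt a)_{j\le D}\big),\qquad y\in\mathbb R,\quad p_j\in\mathbb R^B,\quad q_j\in\mathbb R^{8B}.$$
With superscripts denoting coordinates, define
$$\Theta(p)=\sum_\omega c_\omega\prod_{l\le B}\psi(\omega^lp^l),\qquad\Psi_\zeta(q)=\sum_\omega\operatorname{sgn}\langle\zeta,\omega\rangle\,\big(1-\psi(2\|q-6c_\omega\|)\big).$$
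In each sum the terms have disjoint supports. With $(p,q)=(p_J,q_J)$, the loss is
$$f(w;z)=c_0\Big[\frac1B\sum_{l\le B}U(p^l+\zeta^l)+U\big(\|q+n^{-2}\Theta(p)\|\big)+\frac1{16}H\big(y-\Psi_\zeta(q)\big)\Big]\ge0.$$

As a function of $p/\sqrt B$, the map $\Theta$ has first and second derivatives of norm at most $B$ and $B^2\le n^2$. The map $U(\|\cdot\|)$ is $1$-smooth and $3$-Lipschitz. Thus, in the variables $(y,p/\sqrt B,q)$, the gradient of the bracket is bounded and Lipschitz with universal constants. Fix $c_0$ so that, in these variables, $f$ is $1$-Lipschitz and $\frac1{10}$-smooth, and $f(0;z)\le1$.

Since $a\le1$, these bounds also hold in $w$. The diagonal of the Hessian in $w$ is at most $1/10$ in modulus at $y$, at most $a/10$ at the $9B$ coordinates of block $J$, and zero elsewhere. Hence $r_0\le B$ and $r_1\le aB$.

*Step 2: the dynamics.* Since $|\Psi_\zeta|\le1$, induction shows that $|y|\le1$ throughout and that
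$$y\leftarrow y-\tfrac{c_0\eta_t}{16}\big(y-\Psi_\zeta(q_J)\big).\tag{IV.1}$$
The law of $\zeta$ is symmetric and $\Psi_{-\zeta}=-\Psi_\zeta$. Therefore
$$\partial_yF(w_t)=c_0y_t/16.\tag{IV.2}$$

A block changes only when one of its examples is drawn, which we call a *visit*. Put $\beta_t=c_0a\eta_t$. While some coordinate has $|p^l|\le2$, both $\Theta(p)$ and its derivative vanish. During this time $q$ stays at $0$, and a visit performs $p^l\leftarrow p^l+\beta_tu(p^l+\zeta^l)$. In particular,
$$p^l\leftarrow p^l+\beta_t(p^l+\zeta^l)\qquad\text{if }|p^l|\le2.\tag{IV.3}$$
A coordinate with $|p^l|>2$ keeps its sign and never decreases in modulus. If also $|p^l|\le4$, its modulus grows by at least $\beta_t$.

Suppose now that all coordinates exceed $2$ in modulus, with sign pattern $\omega$. We claim that from then on $q=\varrho c_\omega$, with $\varrho\in[0,6]$ nondecreasing. This ray is at distance at least $6\sin(\pi/3)>2$ from every other center $6c_{\omega'}$, so only one term of $\Psi_\zeta$ is involved. With $\iota=n^{-2}\prod_l\psi(|p^l|)$, a visit performs
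$$\varrho\leftarrow\varrho+\beta_t\big(u(\varrho+\iota)+e_t\big),$$
where $|e_t|\le1/4$, and $e_t=0$ unless $4<\varrho<5$. On that interval $u(\varrho+\iota)\ge1/2$, so all increments lie in $[0,1]$. For $\varrho\in[5,6]$ the increment is at most $6-\varrho$.

On this ray, the second term of $f$ only pushes each $p^l$ away from zero. The statements about $p$ therefore remain valid, and the claim follows by induction. Finally, if all $|p^l|\ge4$ and $\varrho\le5$, then a visit multiplies $\varrho+n^{-2}$ by at least $1+\beta_t/22$.

*Step 3: the stored bits.* Let $n_j$ be the number of examples in block $j$. Let $\Omega$ be the event that, for every $j$, we have $n_j\ge n/(2D)$ and the visits to block $j$ in each of phases 1–3 satisfy $\sum\beta_t\ge200\log n$.

Given $n_j\ge n/(2D)$, the total step size of these visits in one phase has mean at least $\tau/(12D)\ge\Gamma/12$. If it reaches half its mean, then $\sum\beta_t\ge c_0\Gamma/24=200\log n$. Chernoff bounds give
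$$\Pr(\Omega^c)\le De^{-n/(8D)}+3De^{-\Gamma/48}\lesssim n^{-2}.$$

For a visit $t$ to block $j$ in phase 1, let $\Pi_t$ be the product of $1+\beta_s$ over the visits $s\le t$ to that block. Let $\Pi^{(j)}$ be its value at the end of phase 1. Define
$$\gamma_t=\frac{\beta_t}{\Pi_t},\qquad\alpha_i=\sum_{t\in\text{phase 1}:\,j_t=i}\gamma_t,\qquad Z_j=\sum_{i:J_i=j}\alpha_ig_i,\qquad\chi_j^2=\sum_{i:J_i=j}\alpha_i^2 .$$
Telescoping gives $\sum_{i:J_i=j}\alpha_i=1-1/\Pi^{(j)}$. On $\Omega$ we have $\Pi^{(j)}\ge n^{100}$, so this sum lies in $[1/2,1]$ and $\chi_j\ge1/(2\sqrt n)$.

If no $g_i/n$ is clipped, running the linear recursion (IV.3) throughout phase 1 would end at $\Pi^{(j)}Z_j/n$. Given the blocks and indices, $Z_j\sim N(0,\chi_j^2I_B)$. Let $\Omega'\subset\Omega$ be the event that no clipping occurs and every coordinate of every $\Pi^{(j)}Z_j/n$ exceeds $2$ in modulus. Gaussian tail and density bounds give $1-\Pr(\Omega')\lesssim n^{-2}$.

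Each true coordinate agrees with the linear recursion until it leaves $[-2,2]$, and neither changes sign afterwards. On $\Omega'$, Step 2 therefore gives the following.

- After phase 1, block $j$ has the permanent sign pattern $\omega_j=\operatorname{sgn}Z_j$.
- After phase 2, all its coordinates satisfy $|p^l|\ge4$.
- After phase 3, $\varrho\ge5$. Otherwise $\varrho+n^{-2}$ would have grown by a factor $n^{200/44}>6n^2$.

From then on, $\Psi_{\zeta_i}(q_{J_i})=\operatorname{sgn}\langle g_i,\omega_{J_i}\rangle$ for every $i$. Put
$$\mu=\frac1n\sum_i\operatorname{sgn}\langle g_i,\operatorname{sgn}Z_{J_i}\rangle .$$
Condition on the sample and the indices of phases 1–3. On $\Omega'$, (IV.1) shows that for $t$ in phase 5, the conditional mean of $y_t$ is within $2e^{-c_0\tau/96}\le2n^{-50}$ of $\mu$. Consequently, for a universal $C$,
$$\mathbb Ey_t\ge\mathbb E[\mu\mathbb 1_\Omega]-Cn^{-2}\qquad\text{for }t\text{ in phase 5}.\tag{IV.4}$$

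*Step 4: the size of the bias.* Condition on the blocks and indices, with $\Omega$ holding. Take $i$ in block $j$, and put $\hat\alpha=\alpha_i/\chi_j$ and $g'=Z_j/\chi_j$. Gaussian regression gives
$$\langle g_i,\operatorname{sgn}Z_j\rangle=\hat\alpha\|g'\|_1+\sqrt{B(1-\hat\alpha^2)}\,\xi,$$
where $\xi\sim N(0,1)$ is independent of $g'$. The Paley–Zygmund inequality gives $\Pr(\|g'\|_1\ge B/4)\gtrsim1$. Hence
$$\mathbb E\operatorname{sgn}\langle g_i,\operatorname{sgn}Z_j\rangle\ge\Pr\big(\sqrt B|\xi|<\hat\alpha\|g'\|_1\big)\gtrsim\min\{1,\sqrt B\alpha_i/\chi_j\}.\tag{IV.5}$$

Call block $j$ *good* if $\chi_j^2\le6D/N$, and let $\vartheta=\frac16\sqrt{BN/D}$. For a good block, $\vartheta\le\sqrt B/\chi_j$ and $\vartheta\chi_j^2\le\sqrt{BD/N}\le1$. Using $\min\{1,s\}\ge s-s^2/4$, we obtain
$$\sum_{i:J_i=j}\min\{1,\sqrt B\alpha_i/\chi_j\}\ge\sum_{i:J_i=j}\min\{1,\vartheta\alpha_i\}\ge\frac\vartheta2-\frac{\vartheta^2\chi_j^2}4\ge\frac\vartheta4 .$$

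Now condition only on the blocks $(J_i)_i$ and the sequence of visited blocks. These determine $\Omega$ and the weights $\gamma_t$. The indices remain independent and uniform within their blocks. On $\Omega$,
$$\mathbb E\sum_j\chi_j^2\le\sum_j\frac1{n_j}+\sum_{t\in\text{phase 1}}\gamma_t^2\le\frac{2D^2}n+a^2v_1\le\frac{3D^2}N .$$
By Markov's inequality, the expected number of good blocks is at least $D/2$. The other blocks contribute nonnegatively by (IV.5). Thus
$$\mathbb E[\mu\mathbb 1_\Omega]\gtrsim D\vartheta/n\gtrsim\sqrt{DBN}/n.$$
Since $DBN\ge1$, the error term in (IV.4) is negligible for large $n$. By (IV.2) and Jensen's inequality, $\mathbb E\|\nabla F(w_t)\|^2\gtrsim DBN/n^2$ throughout phase 5. This phase carries at least one sixth of the weight in $\mathcal G_T$. □

### IV.2 Proof of Theorem 5

Put $\varepsilon'=\varepsilon/\Gamma$. Every one-dimensional problem has $r_0\le1$ and $r_k=0$ for $k\ge1$, so it meets the constraints $r_k\le\Lambda_k$. In each problem below, $\|\nabla f(w_t;z)\|\le2$ and $\|\nabla F(w_t)\|\le1$. This gives Assumptions 2 and 3 and the bound $\mathcal G_T\le1$.

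*Case 1: $\tau\le1/\varepsilon'$.* Take $f(w;z)=\frac12(1-\sqrt{\varepsilon'}\,w)^2$ on $\mathbb R$. Then
$$1-\sqrt{\varepsilon'}\,w_t=\prod_{s<t}(1-\varepsilon'\eta_s)\ge e^{-2},$$
so $\mathcal G_T\ge e^{-4}\varepsilon'$.

In the other cases $\tau>1/\varepsilon'\ge\Gamma$, so the phases are defined.

*Case 2: $v_1\ge\varepsilon'\tau$ or $n\varepsilon<20$.* Take $f(w;z)=\frac12(w-z)^2$, with $z$ a uniform sign. Then
$$\nabla F(w_t)=w_t=\sum_{s<t}\gamma_{s,t}z_{j_s},\qquad\gamma_{s,t}=\eta_s\prod_{s<s'<t}(1-\eta_{s'}).$$
Given the indices,
$$\mathbb Ew_t^2=\sum_i\Big(\sum_{s<t:\,j_s=i}\gamma_{s,t}\Big)^2\ge\max\Big\{\frac1n\Big(\sum_{s<t}\gamma_{s,t}\Big)^2,\ V_t\Big\},$$
where $V_t$ is the sum of $\gamma_{s,t}^2$ over $s<t$ in phase 1.

After phase 1, $\sum_s\gamma_{s,t}=1-\prod_{s<t}(1-\eta_s)\ge1/2$, so $\mathbb E\mathcal G_T\gtrsim1/n$. Moreover, $V_1=0$, $V_{T+1}\le v_1e^{-\tau}\le v_1/2$, and
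$$V_{t+1}\ge(1-2\eta_t)V_t+\eta_t^2\,\mathbb 1\{t\in\text{phase 1}\}.$$
Summing gives $\sum_t\eta_tV_t\ge v_1/4$. Hence $\mathbb E\mathcal G_T\gtrsim\max\{1/n,v_1/\tau\}\gtrsim\varepsilon'$.

*Case 3: all remaining schedules.* Here $\Gamma/\tau\le\varepsilon$, $\Gamma^2v_1/\tau^2\le\varepsilon^2$ and $n\varepsilon\ge20$. We apply Lemma IV.1.

For part (a), take $B=1$, $N=n$ and $D=\lfloor n\varepsilon/20\rfloor$. Since $\varepsilon\le n^{-1/2}$, the hypotheses hold, with $a\le n\varepsilon^2/20$. For $1\le k\le9D$ we have $(k+1)/n\le\varepsilon/2$. The definition of $\varepsilon$ then forces
$$\Lambda_k\ge n\varepsilon^2/4\ge a\ge r_k.$$
Also $r_0\le1\le\Lambda_0$, and $r_k=0$ for $k>9D$. The lemma gives $\mathbb E\mathcal G_T\gtrsim D/n\gtrsim\varepsilon$.

For part (b), take $B=\lfloor r\rfloor$, $N=\varepsilon^{-2}\le n$ and $D=\lfloor1/\varepsilon\rfloor\le\sqrt n$. Then $a\le1$. The condition $r\le n^{2/5}$ is equivalent to $r\varepsilon\le1$, so $DB\le N$. All tail traces are at most $B\le r$. Since $r=n^2\varepsilon^4$, the lemma gives $\mathbb E\mathcal G_T\gtrsim r\varepsilon^{-3}/n^2=\varepsilon$. □
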